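# Conformal Geometry of Wireless Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how far signal propagation may depart from geometric path loss, with exponent greater than 2, before the physical interference model mispredicts how many links can transmit concurrently. Influences that change each signal by a constant factor are known to be harmless. We allow unbounded influences and give sharp answers for networks with unrestricted power control. First, among continuous, unbounded fading metrics on the plane, the geometric model is accurate to a constant factor exactly when path loss is monotone in distance up to a constant factor. Second, if the plane is deformed by an arbitrary homeomorphism, the worst-case error is of the order of its maximal dilatation. Capacity is thus preserved, up to a constant, precisely by the quasiconformal maps. The key step shows that the number of concurrent links from one closed connected set to another, one of them bounded, is of the order of one plus their electrostatic capacitance. Two related problems are not robust in this sense. For fixed $K>1$, the worst deformations of dilatation $K$ lengthen schedules by a factor $\Theta(\log^*\Delta)$, where $\Delta$ is the ratio of the longest to the shortest deformed link. Under uniform power and without noise, they reduce the capacity of $n$ links by a factor $\Theta(n^{1-1/K})$.

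## I. Introduction

Most worst-case guarantees for wireless networks rest on a formula that no deployment obeys: a signal that has traveled a distance $d$ is attenuated by the factor $d^\alpha$. In practice the exponent $\alpha$ is fitted to measurements, and attenuation varies with location and direction.

We would like to know which of these deviations matter. Our yardstick is the *capacity* of a set of communication links, the largest number of them that can transmit in a single time slot.

Goussevskaia, Halldórsson and Wattenhofer [6] gave a first answer. They proved that changing each signal by at most a constant factor changes the capacity by at most a constant factor, with or without power control. They also showed that with arbitrary path loss the problem is as hard as finding a maximum independent set in a graph. Many natural deviations lie between these extremes. An error of $0.1$ in the exponent already changes signals by factors that grow without bound with distance. So does a medium in which the effective unit of length drifts from place to place.

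In this paper we address two questions about such unbounded influences: (i) which of them preserve the capacity of every linkset up to a constant factor, and (ii) how large is the error that a given one can cause? We treat networks with power control, and describe an environment by a fading metric on the plane.

For continuous and unbounded metrics, the first question has a simple answer. The size of the deviation is irrelevant. What matters is that a farther sender is never heard much more strongly than a nearer one.

We answer the second question for all environments obtained by deforming the plane. Local stretching is free as long as it is the same in all directions, and the error is proportional to the largest local anisotropy. The reason is that wireless capacity across a cut behaves like the capacitance of an electrical condenser, which is a conformal invariant.

Our third contribution marks the limits of this robustness. It extends neither to uniform power nor to the number of slots needed to schedule all the links.

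## II. Related and Current Results

The capacity of networks in the physical model was first studied by Gupta and Kumar [7], and worst-case analysis began with Moscibroda and Wattenhofer [17]. Constant-factor approximations for single-slot capacity are known for uniform power [6] and for a range of fixed power assignments in general metrics [10]. Kesselheim [14] obtained one for power control in the fading metrics of Halldórsson [9].

The robustness result of [6] comes from signal strengthening, and its loss is quadratic in the factor by which relative interference changes. Bang-Jensen and Halldórsson [2] reduced the loss to linear. Neither bound says anything when that factor is unbounded. Random deviations, namely Rayleigh fading and shadowing, are treated in [5], [12]. Bodlaender and Halldórsson [3] transfer algorithms to measured path loss by viewing it as a power of a distance function. Such a transfer compares an algorithm with the optimum of the same environment, whereas we compare the optima of two environments. We know of no earlier characterization of the environments whose optima agree with the geometric ones.

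Halldórsson and Tonoyan [11] showed that conflict graphs capture power-controlled scheduling up to a factor $\Theta(\log^*\Delta)$. Our notion of load is a variant of the clique number of their basic graph, and our lower bound for scheduling adapts their recursive construction [11], [13]. The tools in Section IV are essentially those of [14]. They already imply the special case that a change of exponent above 2 alters power-controlled capacity only by a constant factor.

In geometric function theory, our monotonicity condition is the *weak quasisymmetry* of Tukia and Väisälä [18]. Comparisons between conformal modulus and discrete quantities are well established, see [8], [16]. In particular, the idea behind Lemma 6.2, that Dirichlet energy bounds the number of discs on which a function oscillates, underlies the weak-type estimates of Bonk and Saksman [4] and their predecessors. We give a direct argument suited to links.

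### A. Our Results

Geometric models have exponent greater than 2 throughout, and powers are unrestricted unless stated otherwise.

- Consider a fading environment whose metric is continuous and unbounded. Its capacities agree with the geometric ones up to a constant factor if and only if its path loss is monotone in distance up to a constant factor (Theorem 5.3).
- Let $X$ and $Y$ be disjoint, closed, connected sets with more than one point each, one of them bounded. The largest number of concurrent links from $X$ to $Y$ is $\Theta(1+M(X,Y))$, where $M$ is the conformal modulus (Theorem 6.4).
- For *every* homeomorphism $f$ of the plane, the worst factor by which $f$ decreases capacity is $\Theta(K(f))$, where $K(f)$ is the maximal dilatation. The same holds for increases, and the constants do not depend on $f$ (Theorem 6.5).
- For fixed $K>1$ and an unchanged exponent, the worst-case cost of a deformation of dilatation $K$ is $\Theta(n^{1-1/K})$ under uniform power without noise. It is $\Theta(\log^*\Delta)$ for schedule length under power control. We also give the corresponding bounds for a decrease of the exponent (Theorems 7.2 and 7.3).

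## III. Notation and Model

A link $\ell_v$ consists of two distinct points of the plane, its sender $s_v$ and its receiver $r_v$. A *linkset* is a finite nonempty collection of links, with repetitions allowed. We fix a threshold $\beta>0$ and an ambient noise $N\ge0$. All balls $B(x,R)$ are closed.

*Definition 3.1:* An *environment* is a pair $(d,\alpha)$ of a metric $d$ on the plane and an exponent $\alpha>0$. It is *fading* if there are constants $c_0$ and $m<\alpha$ such that, for all $t\ge1$, every ball of radius $R$ can be covered by at most $c_0t^m$ balls of radius $R/t$. It is *geometric* if $d(x,y)=|x-y|$ and $\alpha>2$.

Geometric environments are fading with $m=2$. Write $d_{wv}=d(s_w,r_v)$, so that $d_{vv}$ is the length of $\ell_v$. A set $S$ of links is *feasible* if there are powers $P_v>0$ with

$$\frac{P_v}{d_{vv}^{\alpha}}\ \ge\ \beta\Big(\sum_{\ell_w\in S\setminus\{\ell_v\}}\frac{P_w}{d_{wv}^{\alpha}}+N\Big)\qquad\text{for all }\ell_v\in S. \tag{1}$$

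A zero distance counts as infinite interference. The *capacity* $OPT(L)$ is the size of a largest feasible subset of $L$. The *schedule length* $\psi(L)$ is the least number of feasible sets, or *slots*, into which $L$ can be partitioned.

We compare a geometric environment of exponent $\alpha$ with a second environment $\mathcal E=(d',\alpha')$. Primed quantities refer to $\mathcal E$.

*Definition 3.2:* The factors by which the geometric model can overestimate and underestimate capacity are

$$\mathrm{over}(\mathcal E)=\sup_L\frac{OPT(L)}{OPT'(L)},\qquad \mathrm{under}(\mathcal E)=\sup_L\frac{OPT'(L)}{OPT(L)} .$$

*Definition 3.3:* For $H\ge1$, the environment $\mathcal E$ is *$H$-monotone* if $|x-y|\le|x-z|$ implies $d'(x,y)\le H\,d'(x,z)$.

In words, of two senders with equal power, the farther one is received at most $H^{\alpha'}$ times as strongly as the nearer one.

A *deformation* is a homeomorphism $f$ of the plane onto itself. Together with an exponent $\alpha'>2$, it defines the environment $\mathcal E_f$ with $d'(x,y)=|f(x)-f(y)|$. A linkset $L$ behaves in $\mathcal E_f$ as its image $f(L)$ does in the geometric environment of exponent $\alpha'$.

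Unless stated otherwise, hidden constants depend only on $\alpha,\alpha',\beta,c_0$ and $m$.

## IV. Properties of Feasible Sets

We first replace feasibility by a counting condition that involves no powers. In this section $(d,\alpha)$ is any fading environment.

*Definition 4.1:* A link is *pinned* at $(x,R)$, where $R>0$, if it has length at least $R$ and an endpoint in $B(x,R)$. The *load* $\lambda(S)$ is the largest number of links of $S$ pinned at a common pair $(x,R)$.

*Observation 4.2:* The load has the following properties.

1) *(Covering)* For $t\ge1$, at most $c_0t^m\lambda(S)$ links of $S$ have length at least $R$ and an endpoint in $B(x,tR)$.
2) *(Separation)* Suppose that for any two links of $S$, all distances between an endpoint of one and an endpoint of the other exceed twice the shorter length. Then $\lambda(S)=1$.

*Lemma 4.3:* A feasible set has load at most $2(1+3^\alpha/\beta)$.

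*Proof:* Consider links of the set that have length at least $R$. Suppose that $k$ of them have their senders in $B(x,R)$. Among these, $d_{wv}\le d_{vv}+2R\le3d_{vv}$. Applying (1) to the one of least power gives $1\ge\beta(k-1)3^{-\alpha}$.

Suppose instead that $k$ of them have their receivers in $B(x,R)$. Then $d_{wv}\le d_{ww}+2R\le 3d_{ww}$. Applying (1) to the one that minimizes $P_v/d_{vv}^\alpha$ gives the same inequality. ∎

For the converse we use Kesselheim's sufficient condition. Order the links by non-decreasing length, breaking ties arbitrarily, and write $w\prec v$ if $\ell_w$ comes before $\ell_v$. Let

$$\omega(w,v)=\Big(\frac{d_{ww}}{d_{wv}}\Big)^{\alpha}+\Big(\frac{d_{ww}}{d_{vw}}\Big)^{\alpha},\qquad \tau=\frac1{2\cdot3^\alpha(4\beta+2)} .$$

By [14, Theorem 3], in any metric a set $T$ is feasible provided that

$$\sum_{\ell_w\in T,\ w\prec v}\omega(w,v)\le\tau\qquad\text{for all }\ell_v\in T. \tag{2}$$

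*Lemma 4.4:* Every linkset $S$ has a feasible subset of size $\Omega(|S|/\lambda(S))$.

*Proof:* Fix $\ell_w\in S$. For $j\ge0$, at most $c_02^{jm}\lambda(S)$ links $\ell_v$ with $w\prec v$ have $d_{wv}\le2^jd_{ww}$, by Observation 4.2. The same bound holds for $d_{vw}$. Since $m<\alpha$,

$$\sum_{v:\,w\prec v}\min\{1,\omega(w,v)\}\le 2c_0\lambda(S)\Big(1+\sum_{j\ge1}2^{jm-(j-1)\alpha}\Big)=O(\lambda(S)).$$

Scan $S$ in the order $\prec$, and add a link to $T$ whenever it satisfies the inequality in (2). The resulting set $T$ is feasible. As $\tau<1$, each rejected link $\ell_v$ has $\sum_{\ell_w\in T,\,w\prec v}\min\{1,\omega(w,v)\}>\tau$. Summing over the rejected links gives $\tau|S\setminus T|=O(\lambda(S)|T|)$. ∎

Applying Lemma 4.3 in one environment and Lemma 4.4 in the other yields the following.

*Corollary 4.5:* Let $\mathcal E$ be fading. If $\lambda'(S)\le Q\lambda(S)$ for all $S$, then $\mathrm{over}(\mathcal E)=O(Q)$. If $\lambda(S)\le Q\lambda'(S)$ for all $S$, then $\mathrm{under}(\mathcal E)=O(Q)$.

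## V. Monotone Environments

We now determine which environments are harmless. Here $c_0$ and $m$ are the constants of $\mathcal E$.

*Lemma 5.1:* If $\mathcal E$ is fading and $H$-monotone, then $\lambda(S)$ and $\lambda'(S)$ are within a factor $O(H^m)$ of each other for every $S$.

*Proof:* Consider the links of $S$ pinned at $(x,R)$ in $d'$. Let $p_v$ be an endpoint of $\ell_v$ in the ball, and let $q_v$ be its other endpoint. Cover the ball by $O(H^m)$ balls of radius $R/(3H)$, and let $T$ consist of the links with $p_v$ in a given one of them. Let $\ell_w$ be a link of $T$ of least Euclidean length. For $\ell_v\in T$,

$$H\,d'(p_w,p_v)\le 2R/3<d'(p_w,q_w).$$

Monotonicity therefore forces $|p_w-p_v|<|p_w-q_w|$. So all of $T$ is pinned at $(p_w,|p_w-q_w|)$ in the Euclidean metric, and $|T|\le\lambda(S)$. This shows $\lambda'(S)=O(H^m\lambda(S))$.

Next consider the links pinned at $(x,R)$ in the Euclidean metric, with $p_v,q_v$ as before. Cover the disc by $O(1)$ discs of radius $R/2$, and let $T$ consist of the links with $p_v$ in a given one. Let $\ell_w$ be a link of $T$ of least $d'$-length. For $\ell_v\in T$ we have $|p_w-p_v|\le R\le|p_w-q_w|$, and hence $d'(p_w,p_v)\le Hd'_{ww}$. By Observation 4.2, $|T|\le c_0H^m\lambda'(S)$. ∎

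For the converse, we amplify one violation of monotonicity into a large linkset.

*Lemma 5.2:* Let $\mathcal E$ be fading, and let $d'$ be unbounded and continuous with respect to the Euclidean topology. If $u=\mathrm{under}(\mathcal E)$ is finite, then $\mathcal E$ is $2^{O(u)}$-monotone.

*Proof:* We first show that there is $H_0=2^{O(u)}$ such that

$$|x-y|\le\tfrac23|x-z|\quad\Longrightarrow\quad d'(x,y)\le H_0\,d'(x,z). \tag{3}$$

We may assume $x\ne z$. Let $R=|x-z|$ and $\delta=d'(x,z)$. Suppose that the premise holds and that $d'(x,y)\ge9^k\delta$ for an integer $k\ge1$. The Euclidean disc $X=B(x,2R/3)$ is connected and contains $x$ and $y$. The set $Y=\{p:|p-x|\ge R\}$ is connected and contains $z$. The function $d'(x,\cdot)$ is unbounded on $Y$, because it is unbounded on the plane and bounded on compact sets.

By the intermediate value theorem, for $i=1,\dots,k$ there are $s_i\in X$ and $r_i\in Y$ with

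$$d'(x,s_i)=9^i\delta,\qquad d'(x,r_i)=2\cdot9^i\delta .$$

Let $L$ consist of the $k$ links $\ell_i=(s_i,r_i)$. In $d'$, link $\ell_i$ has length at most $3\cdot9^i\delta$, and its endpoints are at distance at least $7\cdot9^i\delta$ from those of any $\ell_j$ with $j>i$. Thus $\lambda'(L)=1$, and $OPT'(L)=\Omega(k)$ by Lemma 4.4.

In the Euclidean metric, all links of $L$ have length at least $R/3$ and a sender in $B(x,2R/3)$. By Observation 4.2 and Lemma 4.3, $OPT(L)=O(1)$. Hence $k=O(u)$, which proves (3).

Now let $|x-y|\le|x-z|$, and put $p=x+\frac23(y-x)$. Then $|x-p|\le\frac23|x-z|$ and $|p-y|=\frac12|p-x|$. Two applications of (3) give

$$d'(x,y)\le d'(x,p)+d'(p,y)\le(1+H_0)\,d'(x,p)\le(1+H_0)H_0\,d'(x,z).$$ ∎

The two lemmas and Corollary 4.5 combine to our first main result.

*Theorem 5.3:* For a fading environment $\mathcal E$ whose metric is continuous and unbounded, the following are equivalent.

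1) Both $\mathrm{over}(\mathcal E)$ and $\mathrm{under}(\mathcal E)$ are finite.
2) $\mathrm{under}(\mathcal E)$ is finite.
3) $\mathcal E$ is $H$-monotone for some $H$.

If $\mathcal E$ is $H$-monotone, both factors are $O(H^m)$.

As an example, let the path loss at distance $t$ be $g(t)=t^a$ for $t\le1$ and $g(t)=t^b$ for $t\ge1$, where $a,b>2$. Put $\alpha'=\max\{a,b\}$ and $d'(x,y)=g(|x-y|)^{1/\alpha'}$. This is a metric, since $g(t)^{1/\alpha'}$ is increasing and $g(t)^{1/\alpha'}/t$ is non-increasing. It is $1$-monotone, and it is fading with $m=2\alpha'/\min\{a,b\}$. Such a two-slope law therefore has the same capacities as any geometric one, up to a constant factor.

**Remark**: Lemma 5.1 uses neither continuity nor unboundedness, and it needs monotonicity only among the nodes of $S$. It thus applies to a single finite network.

## VI. Deformations of the Plane

For deformations we can find the worst-case error itself. Section VI-A computes the capacity of a cut, and Section VI-B derives the error from it. Distances in this section are Euclidean.

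### A. The capacity of a cut

*Definition 6.1:* A *cut* is a pair $(X,Y)$ of disjoint, closed, connected subsets of the plane, each with more than one point and at least one of them bounded. A Borel function $\rho\ge0$ on the plane is *admissible* if $\int_\gamma\rho\,ds\ge1$ for every rectifiable curve $\gamma$ joining $X$ to $Y$. The *modulus* $M(X,Y)$ is the infimum of $\int\rho^2$ over all admissible $\rho$.

Classically, $M(X,Y)$ is also the capacitance of a planar condenser with plates $X$ and $Y$. Let $W(X,Y)$ be the largest size of a feasible set of links with senders in $X$ and receivers in $Y$, in a geometric environment. Put $\delta_0=\min\{\operatorname{diam}X,\operatorname{diam}Y\}$, so that $0<\delta_0<\infty$.

*Lemma 6.2:* If every link of $S$ has one endpoint in $X$ and the other in $Y$, then $|S|=O\big(\lambda(S)(1+M(X,Y))\big)$.

*Proof:* Every link of $S$ has an endpoint in a fixed set of diameter $\delta_0$. By Observation 4.2, only $O(\lambda(S))$ of them have length at least $\delta_0/5$. Let $T$ be the set of remaining links, and let $\rho$ be admissible.

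Fix $\ell_v\in T$. Each of $X$ and $Y$ has a point within distance $d_{vv}$ of $s_v$. Each has diameter greater than $4d_{vv}$, and so also has a point outside the disc $D_v=B(s_v,2d_{vv})$. By connectivity, every circle about $s_v$ with radius in $[d_{vv},2d_{vv}]$ meets both sets. The integral of $\rho$ along such a circle is at least 1. Integrating over the radius gives $\int_{D_v}\rho\ge d_{vv}$.

Let $h=\sum_{\ell_v\in T}\mathbf 1_{D_v}/d_{vv}$. By the Cauchy–Schwarz inequality,

$$|T|^2\le\Big(\int\rho h\Big)^2\le\int\rho^2\cdot\int h^2 . \tag{4}$$

To bound the last integral, expand the square and bound the area of each intersection by that of the smaller disc:

$$\int h^2\ \le\ 8\pi\sum_{\ell_w\in T}\ \sum_{\substack{\ell_v\in T:\ d_{vv}\ge d_{ww}\\ D_v\cap D_w\ne\emptyset}}\frac{d_{ww}}{d_{vv}} .$$

Fix $\ell_w$ and $j\ge0$. A link in the inner sum with $2^jd_{ww}\le d_{vv}<2^{j+1}d_{ww}$ has its sender within distance $6\cdot2^jd_{ww}$ of $s_w$. There are $O(\lambda(S))$ such links by Observation 4.2, and each contributes at most $2^{-j}$. Hence $\int h^2=O(\lambda(S)|T|)$, and (4) gives $|T|=O(\lambda(S)\int\rho^2)$. It remains to take the infimum over $\rho$. ∎

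For the opposite bound we place links greedily, from small scales to large ones. A new link has to avoid the earlier ones. When it cannot, the earlier links are numerous enough to pay for the failure.

*Lemma 6.3:* There is a linkset $S$ with senders in $X$ and receivers in $Y$ such that $\lambda(S)=1$ and $M(X,Y)=O(|S|)$.

*Proof:* A *cell* is a pair $(z,\delta)$, where the *scale* $\delta$ is an integer power of 2 and $z\in\delta\mathbb Z^2$. The cell is *active* if $\delta<\delta_0/12$ and $B(z,3\delta)$ meets both $X$ and $Y$. The number $n_0$ of active cells is finite, since one of the two sets is bounded and their distance is positive.

We first show that $M(X,Y)=O(1+n_0)$. Choose one of $X,Y$ that has diameter $\delta_0$. Let $\rho_0$ equal $12/\delta_0$ within distance $\delta_0/12$ of that set, and 0 elsewhere. Then $\int\rho_0^2=O(1)$. Let $\rho$ be the pointwise maximum of $\rho_0$ and the functions $\mathbf 1_{B(z,3\delta)}/\delta$ over all active cells. Then $\int\rho^2=O(1+n_0)$.

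To see that $\rho$ is admissible, let $\gamma$ join $X$ to $Y$. If $\operatorname{diam}\gamma\ge\delta_0/12$, then $\gamma$ has length at least $\delta_0/12$ within distance $\delta_0/12$ of either of its ends, so $\int_\gamma\rho_0\,ds\ge1$. Otherwise choose a scale $\delta$ with $\delta\le\operatorname{diam}\gamma<2\delta$, and $z\in\delta\mathbb Z^2$ within distance $\delta$ of a point of $\gamma$. Then $\gamma\subseteq B(z,3\delta)$, so the cell $(z,\delta)$ is active. As $\gamma$ has length at least $\delta$, we get $\int_\gamma\rho\,ds\ge1$.

If $n_0=0$, any single link from $X$ to $Y$ proves the lemma. Otherwise we build $S$ as follows. For a chosen link $\ell_w$, let $\delta_w$ be the scale of the cell that produced it. A point is *blocked* if it is within distance $20\delta_w$ of an endpoint of some link $\ell_w$ chosen so far.

> $S\leftarrow\emptyset$
> for each active cell $(z,\delta)$, in non-decreasing order of $\delta$, do
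> &emsp;if there are unblocked $s\in X$ and $r\in Y$ with $3\delta\le|s-z|\le4\delta$ and $5\delta\le|r-z|\le6\delta$
> &emsp;&emsp;add one such link $(s,r)$ to $S$
> &emsp;else the cell *fails*

A chosen link has length $d_{ww}\le10\delta_w$, and all later links have their endpoints more than $20\delta_w$ away from its endpoints. Hence $\lambda(S)=1$ by Observation 4.2.

Consider a cell $(z,\delta)$ that fails. Both $X$ and $Y$ meet $B(z,3\delta)$ and have diameter greater than $12\delta$. So both meet every circle about $z$ with radius in $[3\delta,6\delta]$. Failure means that for one of the intervals $[3\delta,4\delta]$ and $[5\delta,6\delta]$, every radius in it is the distance from $z$ to some blocked point.

The points blocked by one link $\ell_w$ account for a set of radii of measure at most $80\delta_w$. Only links with $\delta_w\le\delta$ and an endpoint in $B(z,26\delta)$ are relevant. Summing over those links, we obtain

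$$1\le\sum_w 80\,\delta_w/\delta .$$

Now add this inequality over all failed cells. For each $j\ge0$, a link $\ell_w$ appears for $O(1)$ cells of scale $2^j\delta_w$, each time with the term $80\cdot2^{-j}$. The number of failed cells is therefore $O(|S|)$. Thus $n_0=O(|S|)$, and the lemma follows. ∎

Lemmas 6.2 and 4.3 bound $W(X,Y)$ from above, and Lemmas 6.3 and 4.4 bound it from below.

*Theorem 6.4:* For every cut, $W(X,Y)=\Theta(1+M(X,Y))$, with constants that depend only on the exponent and on $\beta$.

### B. Capacity and dilatation

A *ring* is a bounded domain $\mathcal R$ whose complement has exactly two components, neither of them a single point. These components form a cut, whose modulus we denote by $M(\mathcal R)$. Deformations map rings to rings. We use three classical facts [15, Ch. I], [19, §§34–36].

1) $M$ is a conformal invariant. Every ring is conformally equivalent to an annulus $\{a<|z|<b\}$ with $0<a<b<\infty$, whose modulus is $2\pi/\ln(b/a)$.
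2) *(Grötzsch's inequality)* If disjoint rings $\mathcal R_1,\dots,\mathcal R_k\subseteq\mathcal R$ each separate the two complementary components of $\mathcal R$, then $\sum_i1/M(\mathcal R_i)\le1/M(\mathcal R)$.
3) The *maximal dilatation* of a deformation $f$ equals
$$K(f)=\sup_{\mathcal R}\frac{M(\mathcal R)}{M(f(\mathcal R))}\in[1,\infty],$$
and $K(f^{-1})=K(f)$.

A deformation is *quasiconformal* if $K(f)<\infty$; we allow it to reverse orientation. A diffeomorphism maps infinitesimal circles to ellipses, and its maximal dilatation is the supremum of their axis ratios.

*Theorem 6.5:* For all $\alpha,\alpha'>2$ and every deformation $f$,

$$\mathrm{over}(\mathcal E_f)=\Theta(K(f))\qquad\text{and}\qquad\mathrm{under}(\mathcal E_f)=\Theta(K(f)).$$

The constants depend only on $\alpha,\alpha'$ and $\beta$. In particular, each factor is finite if and only if $f$ is quasiconformal.

*Proof:* It suffices to treat $\mathrm{over}(\mathcal E_f)$. The other claim follows by passing to $f^{-1}$ and exchanging the exponents.

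For the upper bound, assume that $K(f)$ is finite. By Corollary 4.5 it is enough to prove that

$$\lambda(f(S))=O(K(f)\,\lambda(S))\qquad\text{for all }S. \tag{5}$$

Consider the links of $S$ whose images are pinned at $(x,R)$. Cover $B(x,R)$ by $O(1)$ discs of radius $R/4$. Let $T$ consist of those links whose image has an endpoint in a given such disc $B(y,R/4)$. The other endpoint of the image is then at distance at least $3R/4$ from $y$.

Let $\mathcal R$ be the preimage of the annulus $\{R/4<|z-y|<3R/4\}$. Then $M(\mathcal R)\le2\pi K(f)/\ln3$, and every link of $T$ has one endpoint in each complementary component of $\mathcal R$. Lemma 6.2 gives $|T|=O(K(f)\lambda(S))$, which proves (5).

For the lower bound, let $0<K_0<K(f)$, and choose a ring $\mathcal R$ with $M(\mathcal R)>K_0M(f(\mathcal R))$. We first arrange that $M(f(\mathcal R))\ge1$. Take an integer $k\ge1/M(f(\mathcal R))$. Map $f(\mathcal R)$ conformally onto an annulus, and divide that annulus into $k$ concentric annuli of equal modulus. This yields disjoint rings $\mathcal R_1,\dots,\mathcal R_k\subseteq\mathcal R$, each separating the complementary components of $\mathcal R$, with

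$$M(f(\mathcal R_i))=k\,M(f(\mathcal R))\ge1 .$$

By Grötzsch's inequality, some $i$ has $M(\mathcal R_i)\ge kM(\mathcal R)>K_0M(f(\mathcal R_i))$. Replace $\mathcal R$ by this $\mathcal R_i$.

By Theorem 6.4, there is a feasible set $L$ of $\Omega(M(\mathcal R))$ links from one complementary component of $\mathcal R$ to the other. The links of $f(L)$ cross $f(\mathcal R)$ in the same way. Theorem 6.4 with exponent $\alpha'$ therefore gives

$$OPT'(L)=O\big(1+M(f(\mathcal R))\big)=O\big(M(f(\mathcal R))\big).$$

Hence $\mathrm{over}(\mathcal E_f)=\Omega(K_0)$ for every $K_0<K(f)$. ∎

Direction-dependent attenuation is one of the deviations that motivate the robustness result of [6]. Let $\alpha'=\alpha$ and $f(x_1,x_2)=(\theta^{1/\alpha}x_1,x_2)$ with $\theta\ge1$, so that signals decay $\theta$ times more along one axis than along the other. The strengthening results of [6] and [2] bound the error by $O(\theta^2)$ and $O(\theta)$, respectively. By Theorem 6.5, it is $\Theta(\theta^{1/\alpha})$.

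For an unbounded example, identify the plane with $\mathbb C$ and let $f(z)=z|z|^{K-1}$ with $K>1$. This map changes signals by arbitrarily large and arbitrarily small factors. Its dilatation is $K$, so the error is only $\Theta(K)$.

**Remark**: For the last map, the points $x=1$, $y=2$, $z=0$ show that $H$-monotonicity requires $H\ge2^K-1$. So the exponential in Lemma 5.2 is necessary, and Theorem 6.5 is exponentially stronger here than the bound of Theorem 5.3.

## VII. Limits of Robustness

In this section we show that both power control and the restriction to a single slot are essential. Fix $K\ge1$ and $\alpha,\alpha'>2$, and put

$$\eta=\frac{\alpha'}{K\alpha}.$$

The case $\eta<1$ includes deformations with an unchanged exponent ($K>1$, $\alpha'=\alpha$), and a pure decrease of the exponent ($K=1$, $\alpha'<\alpha$). Hidden constants may now depend on $K$.

Both lower bounds use the same construction. Its input is a linkset $L$ in the closed unit disc, a deformation $g$ with $K(g)\le K$ that is the identity for $|z|\ge1$, a number $\varepsilon\in(0,1)$ and an integer $q\ge1$. Define

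$$g_\varepsilon(z)=\begin{cases}\varepsilon^{1/K}g(z/\varepsilon)&|z|\le\varepsilon,\\ z|z|^{1/K-1}&\varepsilon\le|z|\le1,\\ z&|z|\ge1 .\end{cases}$$

For $i=1,\dots,q$, let $\varphi_i(z)=4^{-i}(1+z/2)$, and let $U_i$ be the image of the closed unit disc under $\varphi_i$. These discs are disjoint. Let $F$ equal $\varphi_i\circ g_\varepsilon\circ\varphi_i^{-1}$ on $U_i$, and the identity elsewhere.

The pieces of $F$ agree along finitely many circles, and each piece has dilatation at most $K$. Circles are removable for quasiconformal homeomorphisms [19, §35], so $K(F)\le K$. Finally, place the *copy* $L^{(i)}=\varphi_i(\varepsilon L)$ in $U_i$.

*Observation 7.1:* Let $\mu$ be the least length of a link in $g(L)$.

1) The links of $L^{(i)}$ have length at most $\varepsilon4^{-i}$.
2) The image $F(L^{(i)})=\varphi_i(\varepsilon^{1/K}g(L))$ lies in $U_i$, and its shortest link has length $\mu\varepsilon^{1/K}4^{-i}/2$.
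3) Every point of $U_i$ is at distance at least $4^{-i}/8$ from $0$, from $1$, and from every other disc $U_j$.
4) Every point of $U_i$ is within distance $2\cdot4^{-i}$ of $0$ and of every point of $U_j$ for $j>i$.

### A. Uniform power

Suppose that all senders use the same power and that $N=0$. The *affectance* [6] of $\ell_w$ on $\ell_v$ is then $a_w(\ell_v)=(d_{vv}/d_{wv})^\alpha$. A set is feasible when the total affectance on each of its links is at most $1/\beta$.

*Theorem 7.2:* Assume uniform power, $N=0$ and $\eta\le1$. Over all sets $L$ of $n$ links and all deformations with $K(f)\le K$, the worst-case values of $OPT(L)/OPT'(L)$ and of $\psi'(L)/\psi(L)$ are both $\Theta(n^{1-\eta})$.

*Proof:* For the upper bound we use two known results. First [1, Sec. 3.10], there is a constant $C_K$ such that every deformation with $K(f)\le K$ satisfies

$$\frac{|f(x)-f(y)|}{|f(x)-f(z)|}\le C_K\max\{t^K,t^{1/K}\},\qquad t=\frac{|x-y|}{|x-z|}.$$

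Second [2], for $p'>p$, a set in which all total affectances are at most $1/p$ can be partitioned into $\lceil2p'/p\rceil$ sets in which they are at most $1/p'$.

Let $S\subseteq L$ be feasible, and apply the first result with $x=r_v$, $y=s_v$ and $z=s_w$ for distinct links of $S$. Since $t\le\beta^{-1/\alpha}$, we get $a'_w(\ell_v)=O(a_w(\ell_v)^\eta)$. By concavity,

$$\sum_wa'_w(\ell_v)=O\Big(n^{1-\eta}\big(\textstyle\sum_wa_w(\ell_v)\big)^\eta\Big)=O(n^{1-\eta}).$$

Thus $S$ splits into $O(n^{1-\eta})$ sets that are feasible in $\mathcal E_f$. This bounds both ratios.

For the lower bound we may assume $n\ge1/\beta$. Apply the construction to the single link from $1$ to $0$, with $g$ the identity, $q=n$ and $\varepsilon=(\beta n)^{-1/\alpha}/8$. By items 1 and 3 of Observation 7.1, every affectance is at most $(8\varepsilon)^\alpha=1/(\beta n)$. So the $n$ links are feasible.

Suppose that $k$ of them are feasible in $\mathcal E_F$. By items 2 and 4, the one with the least index receives total affectance at least $(k-1)(\varepsilon^{1/K}/4)^{\alpha'}$. Hence $k=O(n^\eta)$, and both ratios are $\Omega(n^{1-\eta})$. ∎

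### B. Scheduling with power control

We return to unrestricted powers and arbitrary $N\ge 0$. Let $\Delta$ be the ratio of the longest to the shortest link length in $f(L)$. We take $\log^*\Delta$ to be at least 1.

*Theorem 7.3:* Every quasiconformal deformation $f$ and every linkset $L$ satisfy

$$\psi'(L)=O(K(f)\log^*\Delta)\cdot\psi(L),$$

with a constant independent of $f$. If $\eta<1$, there are deformations with $K(f)\le K$ and linksets with arbitrarily large $\Delta$ such that $\psi(L)=1$ and $\psi'(L)\ge\log^*\Delta-O(1)$.

*Proof:* Call two links adjacent if an endpoint of one is within the shorter of the two lengths of an endpoint of the other. Halldórsson and Tonoyan [11] (see also [13, Sec. 3]) showed that in a geometric environment, a linkset can be scheduled in $O(\chi\log^*\Delta)$ slots, where $\chi$ is the chromatic number of this graph.

In a set of load $\lambda$, each link is adjacent to at most $2\lambda$ links that are at least as long, so $\chi\le2\lambda+1$. By Lemma 4.3 and (5), the image of each slot of an optimal schedule has load $O(K(f))$. The upper bound follows.

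For the lower bound, let $I(L)$ be the maximum over $\ell_v\in L$ of the sum of $\omega(w,v)$ over all other links of $L$ with $d_{ww}\le d_{vv}$. It is computed in the undeformed plane with exponent $\alpha$, and is invariant under scaling and translation. By (2), $L$ is feasible if $I(L)\le\tau$.

We construct linksets $L_t$ in the closed unit disc, and deformations $f_t$ with $K(f_t)\le K$ that are the identity for $|z|\ge1$. They will satisfy

$$I(L_t)\le\tau(1-2^{1-t}),\qquad \psi'(L_t)\ge t\ \text{ in }\mathcal E_{f_t}. \tag{6}$$

Let $\ell_0$ be the link from $1$ to $0$. Start with $L_1=\{\ell_0\}$ and $f_1$ the identity.

Given $L_t$ and $f_t$, let $\mu_t\le1$ be the least link length in $f_t(L_t)$, and let $Q_t=\max\{2^t,|L_t|,1/\mu_t\}$. Apply the construction to $L_t$ and $f_t$ with

$$\varepsilon=Q_t^{-c},\qquad q=\big\lfloor\beta^{-2}(8/\mu_t)^{\alpha'}\varepsilon^{-\alpha'/K}\big\rfloor+1,$$

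where $c$ is a large constant chosen below. Let $f_{t+1}=F$, and let $L_{t+1}$ consist of the $q$ copies together with $\ell_0$. The map $F$ fixes both endpoints of $\ell_0$, which is the unique longest link both before and after the deformation.

We verify the first part of (6). If $\ell_w$ lies in a copy and $\ell_v$ lies outside that copy, then $\omega(w,v)\le2(8\varepsilon)^\alpha$ by items 1 and 3 of Observation 7.1. Using $\alpha'/K=\eta\alpha$,

$$I(L_{t+1})-I(L_t)\le2q|L_t|(8\varepsilon)^\alpha=O\big(Q_t^{\,1+\alpha'-c\alpha(1-\eta)}\big).$$

Since $\eta<1$ and $Q_t\ge2$, we can choose $c$, independently of $t$, so that this is at most $\tau/Q_t\le\tau2^{-t}$.

For the second part, suppose that $F(L_{t+1})$ is scheduled in $t$ slots. The image of each copy is a scaled translate of $f_t(L_t)$, so it uses all $t$ slots. The slot of $\ell_0$ therefore contains a link $\ell_i$ from the $i$th copy, for every $i$. The deformed receiver of $\ell_i$ is within distance 2 of the sender of $\ell_0$, so (1) gives

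$$P_i\ge\beta P_0\,(d'_{ii}/2)^{\alpha'} .$$

Inserting this into (1) for $\ell_0$, and using items 2 and 4 of Observation 7.1, we find

$$P_0\ \ge\ \beta\sum_{i=1}^q\frac{P_i}{(2\cdot4^{-i})^{\alpha'}}\ \ge\ \beta^2P_0\,q\,\big(\mu_t\varepsilon^{1/K}/8\big)^{\alpha'}\ >\ P_0 .$$

This contradiction completes the proof of (6).

It remains to bound the growth. We have $q\le Q_t^{O(1)}$, $|L_{t+1}|=q|L_t|+1$ and $\mu_{t+1}=\mu_t\varepsilon^{1/K}4^{-q}/2$. Hence $Q_{t+1}\le2^{Q_t^b}$ for a constant $b\ge1$. The numbers $Z_t=2bQ_t^b$ then satisfy $Z_{t+1}\le2^{Z_t}$, so $\log^*Q_t\le t+O(1)$. Finally, $\Delta=1/\mu_t$ is at most $Q_t$ and tends to infinity with $t$. ∎

## VIII. Conclusions

With power control, geometric path loss predicts single-slot capacity far beyond the range of bounded perturbations. Among continuous, unbounded fading metrics it is accurate exactly for the roughly monotone ones, and under a deformation its worst-case error is of the order of the dilatation.

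Section VII shows that not all quasiconformal maps preserve uniform-power capacity or schedule length. The main open question is to characterize the deformations that do. It would also be interesting to extend Theorem 5.3 to asymmetric path loss, and Theorem 6.4 to senders with a limit on their power.

## References

[1] K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[2] J. Bang-Jensen and M. M. Halldórsson, "Vertex coloring edge-weighted digraphs," *Inform. Process. Lett.*, vol. 115, 2015.

[3] M. H. L. Bodlaender and M. M. Halldórsson, "Beyond geometry: Towards fully realistic wireless models," in *PODC*, 2014. arXiv:1402.5003.

[4] M. Bonk and E. Saksman, "Sobolev spaces and hyperbolic fillings," *J. Reine Angew. Math.*, 2018. arXiv:1408.3642.

[5] J. Dams, M. Hoefer and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," in *SPAA*, 2012.

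[6] O. Goussevskaia, M. M. Halldórsson and R. Wattenhofer, "Algorithms for wireless capacity," 2012. arXiv:1203.0536.

[7] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[8] P. Haïssinsky, "Empilements de cercles et modules combinatoires," *Ann. Inst. Fourier*, vol. 59, 2009.

[9] M. M. Halldórsson, "Wireless scheduling with power control," *ACM Trans. Algorithms*, 2012. arXiv:1010.3427.

[10] M. M. Halldórsson and P. Mitra, "Wireless capacity with oblivious power in general metrics," in *SODA*, 2011. arXiv:1010.4249.

[11] M. M. Halldórsson and T. Tonoyan, "How well can graphs represent wireless interference?" in *STOC*, 2015. arXiv:1411.1263.

[12] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," 2017. arXiv:1706.05269.

[13] M. M. Halldórsson and T. Tonoyan, "Wireless aggregation at nearly constant rate," 2017. arXiv:1712.03053.

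[14] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," in *SODA*, 2011. arXiv:1007.1611.

[15] O. Lehto and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, 2nd ed. Springer, 1973.

[16] J. Lindquist, "Weak capacity and modulus comparability in Ahlfors regular metric spaces," *Anal. Geom. Metr. Spaces*, vol. 4, 2016.

[17] T. Moscibroda and R. Wattenhofer, "The complexity of connectivity in wireless networks," in *INFOCOM*, 2006.

[18] P. Tukia and J. Väisälä, "Quasisymmetric embeddings of metric spaces," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, vol. 5, 1980.

[19] J. Väisälä, *Lectures on $n$-Dimensional Quasiconformal Mappings*, Lecture Notes in Mathematics 229. Springer, 1971.
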